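# Mann and Steepest-Descent Ishikawa Methods for Lipschitz Pseudocontractions on Real $L_p$ Spaces, $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann method can fail for a Lipschitz pseudocontraction of the Euclidean disc. We show that real $L_p$ spaces with $1<p<\infty$, $p\ne2$, behave differently. If a Lipschitz pseudocontractive self-mapping of a closed convex set with nonempty interior has a fixed point, then the Mann iterates converge weakly to a fixed point whenever the step sizes are square summable but not summable. For mappings of the whole space we give a rate for the residual. For these mappings we also prove strong convergence of the steepest-descent Ishikawa method, under conditions on the sizes of its parameters and none on their variation. The proofs rest on a new inequality for Lipschitz accretive mappings. A linear example in $\ell_p$ shows that constant step sizes can fail.

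*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H06, 47H09, 47H20.

*Keywords.* Pseudocontractive mapping; accretive mapping; Mann iteration; variational inequality.

## 1. Introduction and preliminaries

Let $E$ be a real smooth Banach space. We write $\langle x,x^*\rangle$ for the pairing of $E$ with its dual, $j$ for the normalized duality mapping and $B(x,r)$ for a closed ball. Let $K\subset E$ be closed and convex. A mapping $T:K\to K$ is a *pseudocontraction* if $A:=I-T$ is *accretive*, that is,
$$\langle Ax-Ay,j(x-y)\rangle\ge0\quad\forall x,y\in K.$$
Every nonexpansive mapping is a pseudocontraction. The fixed point set $\mathrm{Fix}(T)$ is the set of zeros of $A$.

Two classical ways to approximate a point of $\mathrm{Fix}(T)$ are the Mann method [13],
$$x^{k+1}=(1-\beta_k)x^k+\beta_kTx^k,\quad k\ge1,\tag{1}$$
and the Ishikawa method [10],
$$x^{k+1}=T^kx^k,\qquad T^k=(1-\beta_k)I+\beta_kT\big((1-\alpha_k)I+\alpha_kT\big),\quad k\ge1.\tag{2}$$
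Under suitable assumptions on $E$ and $\beta_k$, method (1) converges weakly for nonexpansive mappings [15] and for strict pseudocontractions (see, e.g., [17]). Ishikawa added the inner step in order to treat all Lipschitz pseudocontractions of compact convex sets in a Hilbert space. Whether (1) would suffice was open until Chidume and Mutangadura [7] found a Lipschitz pseudocontraction of the Euclidean disc for which it fails.

In Banach spaces the usual remedy is Bruck's regularization [2],
$$x^{k+1}=(1-\beta_k)x^k+\beta_kTx^k-\beta_k\theta_k(x^k-x^1).$$
Chidume and Zegeye [8] proved its strong convergence for Lipschitz pseudocontractions in a class of spaces containing the uniformly smooth ones. Their assumptions include the slow-variation condition
$$\theta_{k-1}/\theta_k-1=o(\beta_k\theta_k).\tag{3}$$

Buong, Anh and Binh [4] studied the variational inequality
$$z_*\in\mathrm{Fix}(T):\quad\langle Fz_*,j(z_*-z)\rangle\le0\quad\forall z\in\mathrm{Fix}(T).\tag{4}$$
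Here $T$ and $F$ are defined on all of $E$, and $F$ satisfies the following condition.

(F) There are $\eta,\gamma\in(0,1)$ with $\eta+\gamma>1$ such that, for all $x,y\in E$,
$$\eta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2.$$

They solve (4) by the steepest-descent Ishikawa method
$$x^{k+1}=(I-t_kF)T^kx^k,\quad k\ge1.\tag{5}$$
They cite the example of [7] as the reason for working with (2), but their theorems concern nonexpansive $T$ only. Two questions remain. Does (5) converge for Lipschitz pseudocontractions? And does the obstruction to (1) persist in the standard non-Hilbert spaces?

We answer both questions in real $L_p$ spaces with $1<p<\infty$, $p\ne2$. Put $e_k=\beta_k(\alpha_k+\beta_k)$ and consider the conditions

(β) $\alpha_k\in[0,1]$, $\beta_k\in(0,1]$ and $\sum_k\beta_k=\infty$;

(e) $\sum_ke_k<\infty$;

(t) $t_k\in(0,1)$, $\sum_kt_k=\infty$ and $t_k/\beta_k\to0$.

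Let $T$ be a Lipschitz pseudocontraction with a fixed point. We prove the following.

- If $K$ has nonempty interior, then (2) converges weakly under (β) and (e). The choice $\alpha_k=0$ is allowed, so the Mann method itself converges.
- If $K=E$, then under the same conditions $\|x^k-Tx^k\|=O\big((\sum_{i<k}\beta_i)^{-1/(2p)}\big)$.
- If $K=E$, then (5) converges strongly to the solution of (4) under (F), (β), (t) and either (e) or $e_k/t_k\to0$. Nothing like (3) is needed.

All three statements are false for $p=2$. We also show that constant steps can fail in $\ell_p$, and that the interior assumption cannot be dropped. Because of that assumption, we do not settle the question in [6] of extending Ishikawa's theorem to arbitrary compact convex sets outside Hilbert space.

The closest earlier results concern dynamics. Lyubich [12] related the boundary spectrum of linear contractions in finite dimensions to norm-one complemented Euclidean planes. Lemmens and van Gaans [11] proved that, on a finite-dimensional strictly convex space without such a plane, bounded orbits of nonexpansive mappings converge to periodic orbits. Glück [9] proved that eventually norm continuous *linear* contraction semigroups on real $L_p$, $1<p<\infty$, $p\ne2$, converge strongly. The positivity of the numerical index of these spaces [14] is a related fact. The idea that these spaces do not support rotations comes from those works. Our mappings are nonlinear and their orbits need not be compact, so we use a direct inequality (Theorem 2.1) in place of spectral theory and compactness.

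From now on, $E=L_p(\mu)$ is a real Lebesgue space over an arbitrary measure space, $1<p<\infty$, and $q=p/(p-1)$. Let $\psi(s)=|s|^{p-1}\operatorname{sgn}s$, applied pointwise to functions. For $x\neq0$, the element $\psi(x)\in L_q$ is a positive multiple of $j(x)$. Hence $A$ is accretive exactly when
$$D(x,y):=\langle Ax-Ay,\psi(x-y)\rangle\ge0\quad\forall x,y\in K.$$
The letter $L\ge1$ denotes a Lipschitz constant of $A$. We shall need the following lemmas.

**Lemma 1.1.** *For each $\varepsilon>0$ there is $\vartheta=\vartheta(p,\varepsilon)>0$ such that $\|\psi(\xi+v)-\psi(\xi)\|_q\le\varepsilon r^{p-1}$ whenever $\|\xi\|\le r$ and $\|v\|\le\vartheta r$.*

*Proof.* The quantity $|\psi(s+t)-\psi(s)|$ is at most $2|t|^{p-1}$ if $p\le2$, and at most $(p-1)(|s|+|t|)^{p-2}|t|$ if $p>2$. Integrate, using Hölder's inequality in the second case. □

**Lemma 1.2.** *Let $T:K\to K$ be a Lipschitz pseudocontraction. For $x\in K$, the problem $u'=-Au$, $u(0)=x$, has a unique solution $u(t)=S(t)x\in K$, $t\ge0$. Moreover:*

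*(i) $\frac{d}{dt}\|S(t)x-S(t)y\|^p=-pD(S(t)x,S(t)y)$, so $S(t)$ is a semigroup of nonexpansive mappings;*

*(ii) $\|AS(t)x\|$ is nonincreasing in $t$, and $\|S(t)x-x+tAx\|\le\frac12Lt^2\|Ax\|$;*

*(iii) if $B(x,r)\subset K$, then $B(S(t)x,e^{-t}r)\subset K$.*

*Proof.* These facts are standard. The problem is equivalent to $u(t)=e^{-t}x+\int_0^te^{s-t}Tu(s)\,ds$, whose right side lies in $e^{-t}x+(1-e^{-t})K$. Picard iteration gives existence and uniqueness, and the same inclusion gives (iii). The derivative of $\|\cdot\|^p$ is $p\psi$, which gives (i). Apply nonexpansiveness to $x$ and $S(s)x$, divide by $s$ and let $s\to0$ to get the first part of (ii). Then $\|AS(s)x-Ax\|\le Ls\|Ax\|$, and integration gives the second part. □

**Lemma 1.3.** ([3], [15]) *Let $S$ be a nonexpansive self-mapping of a closed convex subset of a uniformly convex Banach space with Fréchet differentiable norm, and let $\mathrm{Fix}(S)\ne\emptyset$. If $S^{n+1}x-S^nx\to0$, then $S^nx$ converges weakly to a fixed point of $S$.*

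**Lemma 1.4.** ([5]; [4, Lemmas 1.1 and 1.5]) *Let $F$ satisfy (F) on a uniformly smooth Banach space, and put $\tau=1-\sqrt{(1-\eta)/\gamma}$.*

*(i) For $t\in(0,1)$, the mapping $I-tF$ is $(1-\tau t)$-Lipschitz.*

*(ii) Let $J$ be a nonexpansive mapping of the space with $\mathrm{Fix}(J)\neq\emptyset$. Then (4), posed over $\mathrm{Fix}(J)$, has a unique solution $z_*$. Every bounded sequence with $x^k-Jx^k\to0$ satisfies $\limsup_k\langle Fz_*,j(z_*-x^k)\rangle\le0$.*

**Lemma 1.5.** ([16]) *Suppose $0\le a_{k+1}\le(1-b_k)a_k+b_kc_k+d_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$, $\limsup c_k\le0$, $d_k\ge0$ and $\sum d_k<\infty$. Then $a_k\to0$.*

The last lemma expresses the fact that a real sequence which turns back must cross a shifted copy of itself.

**Lemma 1.6.** *Let $\xi_0,\dots,\xi_n\in\mathbb R$ and $d_i=\xi_{i+1}-\xi_i$. Let $\mathcal C$ be the set of pairs $0\le i<l<n$ with $(\xi_i-\xi_l)(\xi_{i+1}-\xi_{l+1})\le0$. Then*
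$$\sum_{i=0}^{n-1}|d_i|^p\le|\xi_n-\xi_0|^p+\sum_{(i,l)\in\mathcal C}|d_i-d_l|^p.$$

*Proof.* Let $I_i$ be the open interval with endpoints $\xi_i,\xi_{i+1}$. Call $i$ and $l$ partners if $d_id_l<0$ and $I_i\cap I_l\ne\emptyset$. Partners $i<l$ form a pair in $\mathcal C$ and satisfy $|d_i|^p+|d_l|^p\le|d_i-d_l|^p$. So the indices having a partner contribute at most the last sum.

For $s\notin\{\xi_0,\dots,\xi_n\}$, the sum $\sum_i\operatorname{sgn}(d_i)1_{I_i}(s)$ equals $\pm1$ if $s$ lies between $\xi_0$ and $\xi_n$, and equals $0$ otherwise. If $s\in I_i$ and $i$ has no partner, all nonzero terms of this sum have the same sign. Hence there is only one such term, and $s$ lies between $\xi_0$ and $\xi_n$. The lengths $|d_i|$ for indices without a partner therefore add up to at most $|\xi_n-\xi_0|$. Their $p$-th powers add up to at most $|\xi_n-\xi_0|^p$. □

Section 2 contains the theorems and their proofs. Section 3 gives explicit examples which delimit the hypotheses.

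## 2. Main results

We begin with the inequality behind all the convergence results. It says that when $D(x,y)$ is small, $Ax-Ay$ is small on every set on which $x-y$ is small.

**Theorem 2.1.** *Let $p\ne2$. There is a constant $C_p\ge1$, depending only on $p$, with the following property. Let $K\subset E$ be convex, let $A:K\to E$ be accretive and $L$-Lipschitz, and suppose that $K$ contains $B(x,\|x-y\|)$ and $B(y,\|x-y\|)$. Then, for every measurable set $\Sigma$,*
$$\|1_\Sigma(Ax-Ay)\|\le C_p\Big(L\|1_\Sigma(x-y)\|+L^{1/q}D(x,y)^{1/p}\Big).\tag{6}$$

*Proof.* Replacing $A$ by $A/L$, we may assume $L=1$. Let $P$ be multiplication by $1_\Sigma$. Put
$$v=(x-y)/3,\qquad b_i=y+iv\ \ (0\le i\le3),\qquad u_i=Ab_i-Ab_{i-1}\ \ (1\le i\le3),$$
and $U=\max_i\|Pu_i\|$. Then $U\le\|v\|$ and $\|P(Ax-Ay)\|\le3U$, so we may assume $U>0$. The three numbers $\langle u_i,\psi(v)\rangle$ are nonnegative, and their sum is $\delta:=3^{1-p}D(x,y)$. Set
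$$\kappa=2+\frac4{|1-2^{2-p}|},\qquad r=\frac U{8\kappa},\qquad\varepsilon=\frac1{32\kappa},$$
and take $\vartheta$ from Lemma 1.1. If $\|Pv\|>\vartheta r$, then $U<8\kappa\|Pv\|/\vartheta$, which gives (6). Assume from now on that $\|Pv\|\le\vartheta r$.

Let $(b,n)$ be one of the pairs $(b_1,1)$, $(b_2,1)$, $(b_1,2)$, and put
$$f=Ab-A(b-v),\qquad g=A(b+nv)-Ab.$$
Then $\|Pf\|\le U$, $\|Pg\|\le2U$ and $\langle f+g,\psi(v)\rangle\le\delta$. Take any $\xi=P\xi$ with $\|\xi\|=r$. The point $b+\xi$ lies in $K$, and $\zeta:=A(b+\xi)-Ab$ has norm at most $r$. Accretivity for the pairs $(b+\xi,b-v)$ and $(b+nv,b+\xi)$ gives
$$0\le\langle f+\zeta,\psi(v+\xi)\rangle+\langle g-\zeta,\psi(v-\xi/n)\rangle.\tag{7}$$

Outside $\Sigma$ we have $\xi=0$, so $\zeta$ cancels there. This part of (7) equals
$$\langle f+g,\psi(v)\rangle-\langle P(f+g),\psi(Pv)\rangle\le\delta+3U\varepsilon r^{p-1},$$
where we used Lemma 1.1 at the origin.

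On $\Sigma$, replace $\psi(Pv+\xi)$ by $\psi(\xi)$ and $\psi(Pv-\xi/n)$ by $-n^{1-p}\psi(\xi)$. Since $\|P(f+\zeta)\|+\|P(g-\zeta)\|\le5U$, Lemma 1.1 bounds the error by $5U\varepsilon r^{p-1}$. Also $|\langle\zeta,\psi(\xi)\rangle|\le r^p$. Thus (7) yields
$$0\le\langle P(f-n^{1-p}g),\psi(\xi)\rangle+\delta+2r^p+8U\varepsilon r^{p-1}.$$
If $P(f-n^{1-p}g)\neq0$, choose $\xi$ to be a negative multiple of this vector. In either case,
$$\|P(f-n^{1-p}g)\|\le\Lambda:=\delta r^{1-p}+2r+8U\varepsilon=\delta r^{1-p}+\frac U{2\kappa}.$$

For our three pairs $(b,n)$, this reads
$$\|P(u_1-u_2)\|\le\Lambda,\qquad\|P(u_2-u_3)\|\le\Lambda,\qquad\|P(u_1-2^{1-p}(u_2+u_3))\|\le\Lambda.$$
The identity
$$(1-2^{2-p})u_1=\big[u_1-2^{1-p}(u_2+u_3)\big]+2^{1-p}\big[(u_2-u_1)+(u_3-u_1)\big]$$
now gives $|1-2^{2-p}|\,\|Pu_1\|\le4\Lambda$. Since $p\ne2$, it follows that
$$U\le\|Pu_1\|+2\Lambda\le\kappa\Lambda=\kappa\delta r^{1-p}+U/2.$$
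Hence $U^p\le2\kappa(8\kappa)^{p-1}\delta$, and (6) follows. □

Next we show that the residual tends to zero along the semigroup of Lemma 1.2.

**Theorem 2.2.** *Let $p\neq2$, let $K\subset E$ be closed and convex with nonempty interior, and let $T:K\to K$ be a Lipschitz pseudocontraction with a fixed point $z$. Then $AS(t)x\to0$ as $t\to\infty$, uniformly for $x$ in bounded subsets of $K$. If $K=E$, then*
$$\|AS(t)x\|\le C_p'\,L\|x-z\|\,(Lt)^{-1/(2p)},\quad t>0,\tag{8}$$
*where $C_p'$ depends only on $p$.*

*Proof.* Put $h=1/(4C_pL)\le1/4$ and $S=S(h)$. For $x,y\in K$ define
$$\Delta(x,y)=\|x-y\|^p-\|Sx-Sy\|^p,\qquad\Sigma(x,y)=\{(x-y)(Sx-Sy)\le0\},$$
$$N(x,y)=\big\|1_{\Sigma(x,y)}\big((Sx-Sy)-(x-y)\big)\big\|.$$
By the definition of $\Sigma(x,y)$,
$$\|1_{\Sigma(x,y)}(x-y)\|\le N(x,y)\le2\|x-y\|.\tag{9}$$
We first bound $N$ in terms of $\Delta$: two trajectories cannot cross without coming closer.

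*Step 1: pairs in the interior.* Suppose that $K$ contains the balls of radius $2\|x-y\|$ about $x$ and $y$. By Lemma 1.2(i) and (iii), Theorem 2.1 applies to $S(t)x$ and $S(t)y$ for $0\le t\le h$. Fix a measurable set $\Sigma$ and put
$$w(t)=S(t)x-S(t)y,\qquad M=\max_{0\le t\le h}\|1_\Sigma(w(t)-w(0))\|.$$
Integrating (6), and using Hölder's inequality and Lemma 1.2(i), we get
$$M\le C_pLh\big(\|1_\Sigma w(0)\|+M\big)+C_p(Lh)^{1/q}\big(\Delta(x,y)/p\big)^{1/p}.$$
Since $C_pLh=1/4$, it follows that
$$\big\|1_\Sigma\big((Sx-Sy)-(x-y)\big)\big\|\le\tfrac13\|1_\Sigma(x-y)\|+\tfrac43C_p\Delta(x,y)^{1/p}.\tag{10}$$
When $K=E$, inequalities (9) and (10) give
$$N(x,y)^p\le(2C_p)^p\Delta(x,y)\quad\forall x,y\in E.\tag{11}$$

*Step 2: arbitrary pairs.* We claim that for all $R,\varepsilon>0$ there is a constant $C$ such that
$$N(x,y)^p\le\varepsilon+C\Delta(x,y)\quad\forall x,y\in K\cap B(z,R).\tag{12}$$
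Suppose not. Since $N$ is bounded on this set, there are $x_n,y_n\in K\cap B(z,R)$ with $N(x_n,y_n)^p>\varepsilon$ and $\Delta(x_n,y_n)\to0$. Put $w_n=x_n-y_n$ and $w_n'=Sx_n-Sy_n$. By (9), after passing to a subsequence, $\|w_n\|\to d>0$. Then $\|w_n'\|\to d$ as well. Choose $\sigma_n\in(0,1)$ with $\sigma_n\to0$ and $\|w_n\|-\|w_n'\|=o(\sigma_n)$.

Let $B(c,r)\subset K$ with $r>0$, and fix $\lambda\in(0,1)$ with $3\lambda\|w_n\|\le r$ for all $n$. Define
$$m_n=\frac{x_n+y_n}2,\qquad v_n=c-m_n,\qquad b_n^\pm=m_n+\sigma_nv_n\pm\frac{\lambda\sigma_n}2w_n.$$
By convexity, $B(m_n+\sigma_nv_n,\sigma_nr)\subset K$. Hence Step 1 applies to the pair $b_n^+,b_n^-$. Put
$$g_n=\frac{Sb_n^+-Sb_n^-}{\lambda\sigma_n},\qquad\text{so that }\|g_n\|\le\|w_n\|.$$

The vectors $x_n-b_n^+$ and $b_n^--y_n$ equal $\frac12(1-\lambda\sigma_n)w_n\mp\sigma_nv_n$. Since $E$ is uniformly smooth, $d>0$ and $\{v_n\}$ is bounded,
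$$\|x_n-b_n^+\|+\|b_n^--y_n\|\le(1-\lambda\sigma_n)\|w_n\|+o(\sigma_n).$$
Let $f_n$ be a functional of norm one with $\langle w_n',f_n\rangle=\|w_n'\|$. As $S$ is nonexpansive,
$$\lambda\sigma_n\langle g_n,f_n\rangle\ge\|w_n'\|-\|x_n-b_n^+\|-\|b_n^--y_n\|\ge\lambda\sigma_n\|w_n\|-o(\sigma_n).$$
Thus $\|g_n\|\to d$ and $\|g_n+w_n'\|\to2d$. By uniform convexity, $g_n-w_n'\to0$.

Apply (10) to $b_n^+,b_n^-$ with $\Sigma=\Sigma(x_n,y_n)$, and divide by $\lambda\sigma_n$:
$$\|1_\Sigma(g_n-w_n)\|\le\tfrac13\|1_\Sigma w_n\|+\tfrac43C_p\big(\|w_n\|^p-\|g_n\|^p\big)^{1/p}.$$
Together with (9), this gives $N(x_n,y_n)\le\frac13N(x_n,y_n)+o(1)$, a contradiction. So (12) holds.

*Step 3: summing over crossings.* Let $x\in K\cap B(z,R)$ and $x_i=S^ix$. The orbit stays in $B(z,R)$, and $\|x_{i+1}-x_i\|$ is nonincreasing. Apply Lemma 1.6 pointwise to each of $m$ consecutive blocks of $n$ steps, integrate with respect to $\mu$, and add. We obtain
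$$mn\,\|x_{mn+1}-x_{mn}\|^p\le m(2R)^p+\sum_{s=1}^{n-1}\sum_{i=0}^{mn-1}N(x_i,x_{i+s})^p.$$
For each $s$, the sum $\sum_i\Delta(x_i,x_{i+s})$ telescopes and is at most $(2R)^p$. Lemma 1.2(ii) gives $\|y-Sy\|\ge\frac h2\|Ay\|$ for $y\in K$. Hence, by (12),
$$\Big(\frac h2\|AS(t)x\|\Big)^p\le(2R)^p\Big(\frac1n+\frac Cm\Big)+n\varepsilon\quad\text{for }t\ge mnh.\tag{13}$$
The right side becomes arbitrarily small if we choose first $n$, then $\varepsilon$, and then $m$. This proves uniform convergence.

If $K=E$, then (11) allows $\varepsilon=0$ and $C=(2C_p)^p$. For $t\ge h$, take $R=\|x-z\|$ and $m=n=\lfloor\sqrt{t/h}\rfloor$ in (13) to get (8). For $t<h$, use $\|AS(t)x\|\le L\|x-z\|$. □

To pass to the iterative methods we compare them with the semigroup, a standard device (see, e.g., [1]). Put $s_n=\sum_{k<n}\beta_k$. With $y=x-\alpha_kAx$ we have $T^kx=x-\beta_k(\alpha_kAx+Ay)$. Thus $T^kx$ differs from $x-\beta_kAx$ by at most $(1+L)\alpha_k\beta_k\|Ax\|$. By Lemma 1.2, for $x\in K$ and $z\in\mathrm{Fix}(T)$,
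$$\|T^kx-S(\beta_k)x\|\le2Le_k\|Ax\|,\qquad\|T^kx-z\|\le(1+2L^2e_k)\|x-z\|.\tag{14}$$
For any sequence $\{x^k\}$ in $K$, put $\rho_k=\|x^{k+1}-S(\beta_k)x^k\|$. Nonexpansiveness and induction give
$$\|x^n-S(s_n-s_m)x^m\|\le\sum_{k=m}^{n-1}\rho_k,\quad m\le n.\tag{15}$$

**Lemma 2.3.** *Assume (β) and the hypotheses of Theorem 2.2. Let $\{x^k\}\subset K$ be bounded, with $\rho_k\le\rho_k'+\rho_k''$, where $\rho_k',\rho_k''\ge0$, $\rho_k'=o(\beta_k)$ and $\sum\rho_k''<\infty$. Then $Ax^k\to0$.*

*Proof.* Fix $t>0$. For large $n$, choose $m<n$ with $t\le s_n-s_m\le t+1$. Then $m\to\infty$ as $n\to\infty$, so the right side of (15) tends to zero. Hence
$$\limsup_n\|Ax^n\|\le\sup_m\|AS(t)x^m\|.$$
Let $t\to\infty$ and apply Theorem 2.2. □

**Theorem 2.4.** *Let $E$ be a real $L_p$ space with $1<p<\infty$, $p\ne2$. Let $K\subset E$ be closed and convex with nonempty interior, and let $T:K\to K$ be a Lipschitz pseudocontraction with $\mathrm{Fix}(T)\ne\emptyset$. Assume (β), and define $\{x^k\}$ by (2) with $x^1\in K$.*

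*(a) If $\alpha_k\to0$, $\beta_k\to0$ and $\{x^k\}$ is bounded, then $\|x^k-Tx^k\|\to0$.*

*(b) If (e) holds, then $\|x^k-Tx^k\|\to0$ and $\{x^k\}$ converges weakly to a fixed point of $T$.*

*(c) If (e) holds and $K=E$, then $\|x^k-Tx^k\|=O\big(s_k^{-1/(2p)}\big)$.*

*In particular, the Mann method (1) converges weakly if $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$.*

*Proof.* (a) By (14), $\rho_k=O(e_k)=o(\beta_k)$, so Lemma 2.3 applies.

(b) By (14) and (e), the sequence is bounded and $\sum\rho_k<\infty$. Lemma 2.3 gives $Ax^k\to0$.

Let $x\in K$ and $s>0$. For $ns\le t\le(n+1)s$, Theorem 2.2 gives
$$\|S(t)x-S(ns)x\|\le s\|AS(ns)x\|\to0\quad(n\to\infty).$$
By Lemma 1.3, $S(t)x$ converges weakly as $t\to\infty$ to a fixed point of $S(s)$. Since $s$ is arbitrary, the limit is a zero of $A$.

Let $z_m\in\mathrm{Fix}(T)$ be this limit for $x=x^m$. By (15), every weak cluster point of $\{x^n\}$ lies within $\sum_{k\ge m}\rho_k$ of $z_m$. Thus each weak cluster point is the norm limit of $\{z_m\}$. There is therefore exactly one, and it belongs to the closed set $\mathrm{Fix}(T)$.

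(c) Put $a_k=s_k^{1/(2p)}\|Ax^k\|$. For large $n$, let $m$ be the least index with $s_m\ge s_n/2$. Then $s_n-s_m\ge s_n/4$. From (8), (14) and (15),
$$a_n\le C+4L^2\Big(\sum_{k\ge m}e_k\Big)\max_{k<n}a_k,$$
with $C$ independent of $n$. The coefficient of the maximum is eventually at most $1/2$. Hence $\{a_n\}$ is bounded. □

We now turn to the variational inequality (4).

**Theorem 2.5.** *Let $E$ be as in Theorem 2.4, and let $T:E\to E$ be a Lipschitz pseudocontraction with $\mathrm{Fix}(T)\ne\emptyset$. Assume (F), (β), (t), and either (e) or $e_k/t_k\to0$. Then (4) has a unique solution $z_*$, and every sequence generated by (5) converges strongly to $z_*$.*

*Proof.* By the contraction principle, the resolvent $J=(I+A/(2L))^{-1}$ is defined on $E$. By accretivity, $J$ is nonexpansive and $\|x-Jx\|\le\|Ax\|$. Also $\mathrm{Fix}(J)=\mathrm{Fix}(T)$. So Lemma 1.4 gives the unique solution $z_*$. By (14) and Lemma 1.4(i),
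$$\|x^{k+1}-z_*\|\le(1-\tau t_k)(1+2L^2e_k)\|x^k-z_*\|+t_k\|Fz_*\|.$$
Thus $\max\{\|x^k-z_*\|,\|Fz_*\|/\tau\}$ grows by a factor of at most $1+2L^2e_k$ at step $k$. This proves boundedness under (e). If $e_k/t_k\to0$, the coefficient of $\|x^k-z_*\|$ is eventually at most $1-\tau t_k/2$, which again gives boundedness.

Since $F$ is Lipschitz, (5) and (14) give $\rho_k=O(e_k+t_k)$. Here $t_k=o(\beta_k)$, and $e_k$ is either summable or $o(\beta_k)$. By Lemma 2.3, $Ax^k\to0$. Hence $x^k-Jx^k\to0$, and Lemma 1.4(ii) gives
$$\limsup_k\langle Fz_*,j(z_*-x^{k+1})\rangle\le0.$$

Apply the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,j(u+v)\rangle$ with $u=(I-t_kF)T^kx^k-(I-t_kF)z_*$ and $v=-t_kFz_*$. For some constant $C$,
$$\|x^{k+1}-z_*\|^2\le(1-\tau t_k)\|x^k-z_*\|^2+2t_k\langle Fz_*,j(z_*-x^{k+1})\rangle+Ce_k.$$
The last term is summable or $o(t_k)$. In both cases Lemma 1.5 yields $x^k\to z_*$. □

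**Remarks**

1. If $T$ maps bounded sets to relatively compact sets, the convergence in Theorem 2.4(b) is strong. Indeed, $\{Tx^k\}$ is then relatively compact and $x^k-Tx^k\to0$. This covers every Lipschitz pseudocontraction of a compact convex body in real $\ell_p^n$, $1<p<\infty$, $p\ne2$, where a fixed point exists by Brouwer's theorem. So the example of [7] has no analogue on the unit balls of these spaces.

2. Take $K=E$ and $\alpha_k=0$ in Theorem 2.4. Then the steepest-descent method $x^{k+1}=x^k-\beta_kAx^k$, with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, converges weakly for every Lipschitz accretive $A$ having a zero. Strong accretivity is not needed.

3. For $u\in E$, the mapping $Fx=(x-u)/2$ satisfies (F) with $\eta=1/2$ and $\gamma=3/4$. With $\alpha_k=0$, method (5) then becomes a regularized Mann method, in which $t_k/(2\beta_k)$ plays the role of $\theta_k$. In Theorem 2.5 this ratio need not be monotone or satisfy (3).

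One might suspect that our mappings are nonexpansive after averaging with the identity, so that Theorem 2.4 would follow from [15]. The next theorem shows that this is not so. It also shows that (e) cannot be replaced by $\alpha_k,\beta_k\to0$ in Theorem 2.4(b).

**Theorem 2.6.** *For each $1<p<\infty$ there are a bounded linear pseudocontraction $T$ on real $\ell_p(\mathbb Z)$ and a number $a_0>0$ with the following property. If $\beta_k=\beta k^{-a}$, where $0<\beta\le1$ and $0\le a<a_0$, then the Mann sequence (1) is unbounded for some $x^1$.*

*Proof.* Let $(Vf)_i=f_{i+1}$ and $G_m=2I-V^{2^m}-V^{-2^m}$ for $m\ge0$. Then $G_m^2=4G_m-G_{m+1}$. For a number $\nu\in(0,1/25]$ to be chosen, put $\theta=1/(4+\nu)$ and
$$G=\sum_{m\ge0}\theta^mG_m^2=4G_0-\nu\sum_{m\ge1}\theta^mG_m,\qquad A=G+\nu(V-V^{-1}),\qquad T=I-A.\tag{16}$$

*Step 1: scalar inequalities.* Let $\Gamma(s,t)=|s-t|^3/\sqrt{s^2+t^2}$, with $\Gamma(0,0)=0$, and let $c=4(p-1)/p^2$. For $u,v\in\mathbb R$, write $s=|u|^{p/2}\operatorname{sgn}u$ and $t=|v|^{p/2}\operatorname{sgn}v$. There is $M=M(p)>0$ such that
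$$0\le(u-v)(\psi(u)-\psi(v))-c(s-t)^2\le M\Gamma(s,t),\tag{17}$$
$$\big|v\psi(u)-u\psi(v)-(1-2/p)(s^2-t^2)\big|\le M\Gamma(s,t).\tag{18}$$
The lower bound is the Stroock–Varopoulos inequality. It follows by applying the Cauchy–Schwarz inequality to $s-t=\frac p2\int_v^u|r|^{p/2-1}dr$.

For the upper bounds, note that all expressions are continuous, even and homogeneous of degree $p$ in $(u,v)$, and that $\Gamma(s,t)>0$ if $u\ne v$. By compactness it suffices to consider $u=1$, $v=1+\delta$ with $\delta\to0$. There both expressions to be bounded are $O(|\delta|^3)$ by Taylor's formula, while $\Gamma(s,t)$ has exact order $|\delta|^3$.

There is also an absolute constant $M_0>0$ such that, for all real $r,s,t$,
$$\Gamma(r,s)+\Gamma(s,t)\le0.49\,\Gamma(r,t)+M_0(r-2s+t)^2.\tag{19}$$
Both sides are homogeneous of degree two, so it suffices to prove (19) near each point of the unit sphere. There are three cases.

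- If $r-2s+t\ne0$ at the point, a large $M_0$ works nearby.
- Suppose $s=(r+t)/2$ and $r\ne t$, and assume by symmetry that $|t|\ge|r|$. Then $r^2+t^2\le6(r^2+s^2)$ and $r^2+t^2\le2(s^2+t^2)$. The left side is at most $\frac18(\sqrt6+\sqrt2)\Gamma(r,t)<0.49\,\Gamma(r,t)$, and the strict inequality persists nearby.
- Near a point with $r=s=t\neq0$, the ratios of the three denominators are close to $1$. Then (19) follows from
$$|r-s|^3+|s-t|^3\le\tfrac14|r-t|^3+\tfrac32\max\{|r-s|,|s-t|\}(r-2s+t)^2,$$
which is Taylor's formula for $|\cdot|^3$ at $(t-r)/2$.

*Step 2: accretivity.* For $f\in\ell_p(\mathbb Z)$ put $g=|f|^{p/2}\operatorname{sgn}f\in\ell_2(\mathbb Z)$, and define
$$Q_m=\sum_i\Gamma(g_i,g_{i+2^m}),\qquad Q=\sum_{m\ge0}\theta^mQ_m,\qquad H=\langle Gg,g\rangle=\sum_{m\ge0}\theta^m\|G_mg\|_2^2.$$
These numbers are finite, because $\Gamma(s,t)\le\sqrt2(s-t)^2$. Summing (19) over the triples $(g_{i-2^m},g_i,g_{i+2^m})$ gives
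$$2Q_m\le0.49\,Q_{m+1}+M_0\|G_mg\|_2^2.$$
Since $0.245/\theta\le0.99$, we get $Q\le0.99\,Q+\frac12M_0H$, that is, $Q\le50M_0H$.

Summation by parts gives
$$\langle G_mf,\psi(f)\rangle=\sum_i(f_i-f_{i+2^m})\big(\psi(f_i)-\psi(f_{i+2^m})\big).$$
By (17), this lies between $c\langle G_mg,g\rangle$ and $c\langle G_mg,g\rangle+MQ_m$. By (18) and telescoping,
$$\langle(V-V^{-1})f,\psi(f)\rangle=\sum_i\big(f_{i+1}\psi(f_i)-f_i\psi(f_{i+1})\big)\ge-MQ_0.$$
Using the second expression for $G$ in (16), we obtain
$$\langle Af,\psi(f)\rangle\ge cH-\nu MQ\ge(c-50\nu MM_0)H.$$
Fix $\nu=\min\{1/25,\,c/(50MM_0)\}$. Then $A$ is accretive.

*Step 3: divergence.* Put $\lambda=\log_2(4+\nu)\in(2,3)$. The operator $A$ is a convolution with summable kernel. Its symbol is $\widehat A(\omega)=\phi(\omega)+2\mathrm i\nu\sin\omega$, where for $0<\omega\le1$
$$0\le\phi(\omega)=\sum_{m\ge0}\theta^m\big(2-2\cos(2^m\omega)\big)^2\le\sum_{m\ge0}2^{-\lambda m}\min\{16,2^{4m}\omega^4\}\le C\omega^\lambda.$$
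Take $\omega_n=c_1\beta_n^{1/(\lambda-2)}$, with $c_1\in(0,1]$ independent of $n$ and so small that $\phi(\omega_n)\le\nu^2\beta_n\sin^2\omega_n$. For $k\le n$ we have $\beta_k\ge\beta_n$, and hence
$$|1-\beta_k\widehat A(\omega_n)|^2\ge1+2\nu^2\beta_n^2\sin^2\omega_n.$$
The product over $k\le n$ is at least $c_2\,n\,\beta_n^{(2\lambda-2)/(\lambda-2)}$ for some $c_2>0$. This tends to infinity if $a<a_0:=(\lambda-2)/(2\lambda-2)$.

The norm of a convolution with summable kernel on real $\ell_p(\mathbb Z)$ is at least half the maximum modulus of its symbol, as one sees by testing it on long truncations of sines and cosines. Thus $\|\prod_{k\le n}(I-\beta_kA)\|\to\infty$. The uniform boundedness principle supplies $x^1$. □

**Remarks**

4. For the operator (16), evaluating the symbol of $AS(t)$ at $\omega=t^{-1/\lambda}$ gives $\|AS(t)\|\ge c_3t^{-1/\lambda}$ for $t\ge1$, with $c_3>0$ and $\lambda>2$. So the exponent in (8) cannot be raised to $1/2$. We do not know the best exponent.

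5. For $p\ne2$ and $\beta_k=k^{-a}$, Theorem 2.4 gives weak convergence of (1) when $1/2<a\le1$, while Theorem 2.6 gives a counterexample when $0\le a<a_0$. We do not determine the exact threshold.

## 3. Examples

The following examples can be computed exactly, so we give formulas instead of numerical tables. We identify $\mathbb R^2$ with $\mathbb C$ and take $\alpha_k=0$, $\beta_k=1/(k+1)$. Then (β) and (e) hold.

First, let $Ax=(a+\mathrm i)x$ with $a\in\mathbb R$. The Mann iterates satisfy
$$|x^{k+1}|^2=\big((1-a\beta_k)^2+\beta_k^2\big)|x^k|^2.$$
In $\ell_2^2$ this mapping is accretive for $a=0$. Then $|x^k|$ increases whenever $x^1\ne0$, although $0$ is the only fixed point. So Theorem 2.4 fails for $p=2$. Multiplication by $\mathrm i$ shows in the same way that it fails in every nonzero complex $L_p$ space.

In real $\ell_4^2$, by contrast,
$$\langle Ax,\psi(x)\rangle=a(x_1^4+x_2^4)-x_1x_2(x_1^2-x_2^2),$$
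so $A$ is accretive exactly when $a\ge1/(2\sqrt2)$. For the smallest such $a$, the norm $|x^k|$ has order $k^{-1/(2\sqrt2)}$. Here accretivity forces the rotation to be damped.

Second, Theorem 2.5 also fails for $p=2$. Let $Ax=\mathrm ix$ and $Fx=(x-1)/2$, so that $z_*=0$. The products $\Pi_k=\prod_{l\le k}(1-\mathrm i\beta_l)$ satisfy $1\le|\Pi_k|\le2$, and their argument changes by $-\arctan\beta_k$ at step $k$. Hence the set $\mathcal N=\{k:\operatorname{Re}(1/\Pi_k)\ge1/4\}$ has $\sum_{k\in\mathcal N}\beta_k=\infty$. Choose $t_k\in(0,1)$ with
$$t_k=o(\beta_k),\qquad\sum_{k\in\mathcal N}t_k=\infty,\qquad\sum_{k\notin\mathcal N}t_k<\infty.$$
Then (t) holds. For $y^k=x^{k+1}/\Pi_k$, method (5) becomes
$$y^k=\Big(1-\frac{t_k}2\Big)y^{k-1}+\frac{t_k}{2\Pi_k}.$$
Thus $\liminf_k\operatorname{Re}y^k\ge1/4$, and $x^k$ does not converge to $z_*$.

Finally, the functions $\cos2\pi s$ and $\sin2\pi s$ span an isometric copy of the Euclidean plane in real $L_p[0,1]$. Pseudocontractivity of a mapping within this plane depends only on the norm of the plane. So the example of [7] can be placed on a compact convex subset of $L_p[0,1]$ for every $1<p<\infty$. The assumption that $K$ has nonempty interior therefore cannot be omitted from Theorem 2.4.
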